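\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Stochastic Maximum Principle with a Rough Scalar Diffusion
Coefficient: Two Thresholds for the Adjoint Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the version of the stochastic maximum principle in which the adjoint
variable is the slope, at the optimal state, of the Feynman--Kac solution of a
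linear backward stochastic partial differential equation. Its statement
contains no derivative of the diffusion coefficient $\sigma$, and we ask how
rough $\sigma$ may be. State and noise are scalar, and $\sigma=\sigma(x)$ is
bounded, uniformly positive and $\frac12$-H\"older. The other data are smooth
in the state, the drift and running cost are bounded, and the control domain
need not be convex. We prove that the principle holds for all random data if
and only if $\sigma\in W^{1,2}_{\rm loc}$. For deterministic data, Lipschitz in
time, it holds whenever the uniformly local $L^2$ modulus of continuity $\omega$
of $\sigma$ satisfies $\int_0^1 r\,\omega(r)^{-2}dr=\infty$, which allows nowhere
differentiable coefficients. This test is necessary and sufficient for a class
of Weierstrass-type series. When such a series fails it, the adjoint field can
have a corner exactly on the optimal trajectory, and an explicit problem has an
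infinite-dimensional family of non-optimal controls whose cost is raised at
first order by every nontrivial spike variation. The same test yields a strict
comparison theorem for the state equation.
\end{abstract}

\textbf{Key words}: Stochastic maximum principle, backward stochastic partial
differential equation, H\"older diffusion coefficient, spike variation, strict
comparison.

\section{Introduction}

We consider the scalar controlled equation
\begin{equation}\label{state}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0,
\end{equation}
with the cost functional
\begin{equation}\label{cost}
\J(u)=\E\Big[\int_0^T f(t,X(t),u(t))\,dt+h(X(T))\Big]+G(\E[X(T)]).
\end{equation}
Controls take values in a separable metric space $U$, and $b,f,h$ may be random.

The stochastic maximum principle (SMP) of Kushner \cite{Ku}, Bismut \cite{Bi},
Bensoussan \cite{Be} and Peng \cite{P1} says that an optimal control minimizes a
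Hamiltonian built from an adjoint process. The equation of that process contains
$b_x$ and $\sigma'$, and much work has gone into weakening the differentiability
it requires. Mezerdi \cite{Me} treated Lipschitz drifts. Bahlali, Mezerdi and
Ouknine \cite{BMO} and Bahlali, Djehiche and Mezerdi \cite{BDM} treated Lipschitz
drift and diffusion coefficients. Menoukeu-Pamen and Tangpi \cite{MT} reached
bounded measurable drifts with additive noise; see also \cite{Bo}. To our
knowledge, this line of work has not gone below Lipschitz continuity of $\sigma$.

Developing an idea of Peng \cite{P2}, Alia and Alia \cite{AA} replaced the
adjoint equation by linear backward stochastic partial differential equations
(BSPDEs). For an optimal pair $(\bar u,\bar X)$, let $(\bar\theta,\bar\psi)$ solve
\begin{equation}\label{bspde}
d\bar\theta=-\Big\{b(t,x,\bar u(t))\bar\theta_x+\tfrac12\sigma^2\bar\theta_{xx}
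+\sigma\bar\psi_x+f(t,x,\bar u(t))\Big\}dt+\bar\psi\,dW,\qquad \bar\theta(T,\cdot)=h.
\end{equation}
Let $\bar g$ solve the same equation with $f=0$ and terminal value $x$, and put
$\bar\Theta=\bar\theta+G'(\E[\bar X(T)])\bar g$. Their theorem states that
\begin{equation}\label{smp}
\bar u(t)\in\arg\min_{v\in U}\big\{b(t,\bar X(t),v)\,\bar\Theta_x(t,\bar X(t))
+f(t,\bar X(t),v)\big\}.
\end{equation}
In dimension one they assume three bounded derivatives of the coefficients, and
they point to this smoothness as the drawback of the method. Yet neither
\eqref{bspde} nor \eqref{smp} differentiates any coefficient. So the statement
makes sense for coefficients for which the classical adjoint equation cannot be
written, and one may ask: \emph{for which $\sigma$ is it true?}

We study this question for bounded, uniformly positive, $\frac12$-H\"older
$\sigma$, with the fields defined by their Feynman--Kac formulas and the other
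data as in Section \ref{s3}. There are two thresholds.

\begin{enumerate}
\item[(i)] The principle holds for all \emph{random} data if and only if
$\sigma\in W^{1,2}_{\rm loc}$ (Theorem \ref{random}).
\item[(ii)] It holds for all \emph{deterministic} data if the $L^2$ modulus of
continuity of $\sigma$ satisfies $\int_0^1r\,\omega(r)^{-2}dr=\infty$ (Theorem
\ref{main}). The test is exact for a class of lacunary series, and no upper bound
on $\omega$ by a concave modulus that fails the test is sufficient (Theorem
\ref{lac}).
\end{enumerate}
For instance, let
\[
\sigma(x)=a_0+\sum_{j\ge1}2^{-j}j^{\gamma}\cos(2^jx),\qquad \gamma\le\tfrac12,
\]
with $a_0$ large. The principle holds for all random data exactly when
$\gamma<-\frac12$, and for all deterministic data exactly when $\gamma\le0$. For
$\gamma=0$ the coefficient is nowhere differentiable \cite{Ha}.

The failure beyond the second threshold has a simple cause. Displace the state
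by $z$ and keep the same control process. The two paths usually merge, but with
probability of order $|z|$ they separate by a distance of order one, and the
control then no longer suits the displaced path. The loss is of order $|z|$ for
either sign of $z$, so $\bar\Theta(t,\cdot)$ has a corner at $\bar X(t)$ (Theorem
\ref{corner}). The same loss protects non-optimal controls against spike
variations (Theorem \ref{spike}).

The closest probabilistic work concerns strict comparison, the property that
solutions from distinct points never meet. Integral conditions on the uniform
modulus of continuity go back to Yamada and Ogura \cite{YO}; further criteria
are in \cite{OR,LW}. Larsen \cite{La} recently studied cusp coefficients and
showed that strict comparison can fail in $C^\alpha$ for every $\alpha<1$, using
Weierstrass functions when $\alpha\ge\frac12$. We need a different quantity, the
probability of separation divided by $|z|$. Our estimates also give strict
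comparison under the $L^2$ test and decide it for our lacunary series. We borrow
two devices. Weighting a random interval by its length is the Doob transform of
strong stationary duality \cite{DF}, and bounding difference quotients by maximal
functions follows \cite{CD,CJ}. What lets us reach the exact test is an
occupation estimate for many functions in succession, Lemma \ref{occ}.

Section \ref{s2} contains notation and that estimate. Section \ref{s3}
formulates the problem. The maximum principles are stated in Section \ref{s4}
and proved in Section \ref{s5}. Section \ref{s6} treats sharpness and gives the
example, and Section \ref{s7} treats strict comparison.

\section{Preliminaries}\label{s2}

\subsection{Notations}

The process $W$ is a scalar Brownian motion, $(\F_t)_{t\le T}$ is its augmented
filtration, and $\E_t,\Pp_t$ denote conditioning on $\F_t$. The constant $K\ge1$
is fixed, while $C,c>0$ may change from line to line. We use the following
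notation.
\begin{itemize}
\item $\|\phi\|_*=\sup_x\int_x^{x+1}|\phi|$.
\item $\omega(r)=\sup_{|a|\le r}\|(\sigma(\cdot+a)-\sigma)^2\|_*^{1/2}$ is the
uniformly local $L^2$ modulus of continuity of $\sigma$. It is nondecreasing and
subadditive.
\item $\mathcal M\phi(x)$ is the supremum of the averages of $|\phi|$ over closed
intervals of length at most one containing $x$. By the Hardy--Littlewood theorem,
$\int_x^{x+1}(\mathcal M\phi)^2\le C\int_{x-1}^{x+2}\phi^2$.
\item $F(x)=\int_0^x\sigma(y)^{-2}dy$. Under our assumptions $F$ is bi-Lipschitz.
\end{itemize}

\subsection{Occupation Estimates for It\^o Processes}

Call a process $Z$ on $[t,T]$, on any filtered probability space, \emph{regular}
with constant $N$ if $dZ=\mu\,ds+\nu\,dB$, where $B$ is a Brownian motion,
$|\mu|\le N$ and $N^{-1}\le\nu\le N$. For such $Z$ and Borel $\phi\ge0$,
\begin{equation}\label{krylov}
\E_t\int_t^T\phi(Z(s))\,ds\le C\|\phi\|_{L^1(\R)},\qquad
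\E_t\int_t^T\phi(s,Z(s))\,ds\le C\|\phi\|_{L^2([0,T]\times\R)},
\end{equation}
with $C=C(N,T)$. The first bound follows from Tanaka's formula, and the second is
Krylov's estimate \cite[Chapter 2]{Kr}. In the next lemma it matters that the
bound does not depend on $m$.

\begin{lemma}\label{occ}
There is a nonincreasing function $\Pi$, depending only on $N$ and $T$, with
$\Pi(L)\to0$ as $L\to\infty$, such that the following holds. Let $Z$ be regular
with constant $N$, let $\phi_1,\dots,\phi_m\ge0$ be bounded Borel functions with
$\|\phi_j\|_*\le1$, and let $L_1,\dots,L_m>0$. Let $E$ be the event that there
are times $t\le t_0\le\dots\le t_m\le T$ with
\[
\int_{t_{j-1}}^{t_j}\phi_j(Z(s))\,ds\ge L_j\qquad(1\le j\le m).
\]
Then $\Pp_t(E)\le\Pi(L_1+\dots+L_m)$.
\end{lemma}

\begin{proof}
By Girsanov's theorem and the Cauchy--Schwarz inequality we may assume $\mu=0$.
A time change, which replaces $T$ by $N^2T$ and $L_j$ by $N^{-2}L_j$, reduces the
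claim to $t=0$ and a Brownian motion $Z$ started at a point $y$.

Give $H^1(\R)$ the inner product $(v,w)=\int(\frac12v'w'+vw)$ and the norm
$\|\cdot\|$. There is $C_0$ with
$\sum_{k\in\mathbb Z}\sup_{[k,k+1]}v^2\le C_0\|v\|^2$. Hence both $\sup v^2$ and
$\int\phi_jv^2$ are at most $C_0\|v\|^2$. For $\ell>0$ and $v\in H^1$, let
$w=\mathcal R_{j,\ell}v\in H^2$ be the Lax--Milgram solution of
\[
-\tfrac12w''+w=\ell^{-1}\phi_j(v-w).
\]
Testing with $v-w$ gives $(w,v-w)=\ell^{-1}\int\phi_j(v-w)^2$. Testing with $w$
then gives
\[
\|w\|^4\le\ell^{-2}\int\phi_j(v-w)^2\int\phi_jw^2\le C_0\ell^{-1}(w,v-w)\|w\|^2 .
\]
Thus $(w,v)\ge(1+\ell/C_0)\|w\|^2$, and so
\begin{equation}\label{contr}
\|\mathcal R_{j,\ell}v\|\le(1+\ell/C_0)^{-1}\|v\|.
\end{equation}
By It\^o's formula, $\mathcal R_{j,\ell}v(y)=\E[e^{-\tau}v(Z(\tau));\tau<\infty]$,
where $\tau$ is the time at which $\int_0^\cdot\phi_j(Z)ds$ reaches an independent
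exponential variable of mean $\ell$.

Fix $k$ and put $\ell_j=L_j/(2k)$. Run $k$ such clocks for $\phi_1$ one after
another, then $k$ for $\phi_2$, and so on. Let $\tau$ be the time at which the
last one rings. By the strong Markov property,
\[
\E[e^{-\tau}v(Z(\tau));\tau<\infty]
=\mathcal R_{1,\ell_1}^k\cdots\mathcal R_{m,\ell_m}^kv(y).
\]
With probability tending to one as $k\to\infty$, the exponential variables in
group $j$ sum to at most $L_j$ for every $j$. In that case $\tau\le T$ on $E$.
Choose $v\ge0$ equal to one on $[y-n,y+n]$, with $\|v\|^2\le Cn$. Using
\eqref{contr} and letting $k\to\infty$, we obtain
\[
\Pp(E)\le\Pp\Big(\sup_{s\le T}|Z(s)-y|>n\Big)
+Ce^T\sqrt n\,\exp\Big(-\frac{L_1+\dots+L_m}{2C_0}\Big).
\]
Take the infimum over $n\ge1$.
\end{proof}

\section{Formulation of the Problem}\label{s3}

A control is a progressively measurable $U$-valued process. Assumptions
\textbf{(A)} and \textbf{(H1)} are always in force, and \textbf{(H2)} is used
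where stated.

\begin{enumerate}
\item[\textbf{(A)}] $\sigma$ is deterministic, $K^{-1}\le\sigma\le K$, and
$|\sigma(x)-\sigma(y)|\le K|x-y|^{1/2}$.
\item[\textbf{(H1)}] $b$ and $f$ are progressively measurable, bounded and
continuous in $u$. The function $h$ is $\F_T$-measurable and $\E|h(0)|<\infty$.
All three are $C^2$ in $x$ with uniformly bounded first and second derivatives.
The function $G$ is deterministic and $C^1$.
\item[\textbf{(H2)}] $b,f,h$ are deterministic, $b$ and $f$ are uniformly
Lipschitz in $t$, and $h_{xx}$ is Lipschitz.
\end{enumerate}
We enlarge $K$ so that $|b|,|b_x|\le K$.

The Yamada--Watanabe argument \cite{YW} gives, for each control and each
$\xi\in L^2(\F_t)$, a unique strong solution $X^{t,\xi}$ of the state equation on
$[t,T]$. It is the $L^1$ limit of the solutions with mollified $\sigma$. Let $X$
and $Y$ be solutions on $[t,T]$ with controls $v$ and $u$. Then $D=X-Y$ satisfies
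\begin{equation}\label{diff}
dD=(\beta D+\delta)\,ds+(\sigma(X)-\sigma(Y))\,dW,
\end{equation}
where $\beta=\int_0^1b_x(s,Y+aD,v)\,da$ and $\delta=b(s,Y,v)-b(s,Y,u)$. Since
$d\langle D\rangle\le K^2|D|\,ds$, the local time of $D$ at zero vanishes
\cite[Chapter IX, \S3]{RY}. Tanaka's formula gives
\begin{equation}\label{L1}
\E_t\big[e^{-\int_t^s\beta}|D(s)|\big]\le|D(t)|
+\E_t\int_t^se^{-\int_t^r\beta}|\delta(r)|\,dr.
\end{equation}
If $|D(t)|\le1$, It\^o's formula and Doob's inequality then give
\begin{equation}\label{mom}
\E_t\sup_{[t,T]}D^2+\sup_{s\in[t,T]}\E_t|D(s)|^3
\le C\Big(|D(t)|+\E_t\int_t^T|\delta|\,ds\Big).
\end{equation}
If $u=v$, then $e^{-\int_t^s\beta}|D(s)|$ is a martingale, so $D$ stays at zero
once it gets there.

\subparagraph{Problem (S).} \textit{Find a control that minimizes \eqref{cost}
subject to \eqref{state}.}

\medskip
To a control $u$ with state $X$ we attach the fields
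\begin{gather*}
\theta(t,x)=\E_t\Big[\int_t^Tf(s,X^{t,x}(s),u(s))\,ds+h(X^{t,x}(T))\Big],\qquad
g(t,x)=\E_t[X^{t,x}(T)],\\
\Theta=\theta+\lambda g,\qquad\lambda=G'(\E[X(T)]).
\end{gather*}
The same control \emph{process} is used for every $x$. For smooth coefficients,
$\theta$ and $g$ are the classical solutions of the BSPDEs
\cite[Theorem 2.2]{AA}. Thus, when $b,f,h$ are smooth, our fields are the limits
of the classical solutions for mollified $\sigma$. By \eqref{L1}, for each $t$
they have versions that are Lipschitz in $x$ with a deterministic constant. We
use these versions. The formulas then remain valid with $x$ replaced by
$\xi\in L^2(\F_t)$. We call $\Theta$ the \emph{adjoint field}, and add bars when
the control is optimal.

\begin{definition}
An optimal pair $(\bar u,\bar X)$ \emph{satisfies the BSPDE principle} if, for
almost every $t$, almost surely, $\bar\Theta(t,\cdot)$ is differentiable at
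$\bar X(t)$ and \eqref{smp} holds.
\end{definition}

\section{Necessary Condition for Optimality}\label{s4}

We fix $T$, $x_0$ and $\sigma$, and begin with random data.

\begin{theorem}\label{random}
Let $\sigma$ satisfy \textbf{(A)}. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $U$ and all data satisfying \textbf{(H1)}, every optimal pair
satisfies the BSPDE principle.
\item[(b)] $\sigma\in W^{1,2}_{\rm loc}(\R)$.
\end{enumerate}
\end{theorem}

For deterministic data no derivative of $\sigma$ is needed. Consider the test
\begin{enumerate}
\item[\textbf{(I)}] $\displaystyle\int_0^1\frac{r\,dr}{\omega(r)^2}=\infty$.
\end{enumerate}
It holds, for example, if $\omega(r)\le Cr\sqrt{\log(1/r)}$ for small $r$.

\begin{theorem}[Stochastic Maximum Principle]\label{main}
Assume \textbf{(A)}, \textbf{(H1)}, \textbf{(H2)} and \textbf{(I)}. Then every
optimal pair of Problem (S) satisfies the BSPDE principle.
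\end{theorem}

\begin{remark}
Under \textbf{(H2)}, dynamic programming gives a minimum condition in terms of a
value function for every $\sigma$ satisfying \textbf{(A)}; see Lemma
\ref{regret}. That condition requires the solution of a nonlinear equation. The
content of Theorem \ref{main} is that the multiplier can still be computed from
the candidate control by a linear problem. Section \ref{s6} shows that this can
fail without \textbf{(I)}.
\end{remark}

\section{Proofs of Theorems \ref{random} and \ref{main}}\label{s5}

We need three lemmas. Fix a control, a time $t$, a variable $\xi\in L^2(\F_t)$
and a number $0<|z|\le1$. Put
\begin{equation}\label{setup}
\begin{gathered}
Y=X^{t,\xi},\qquad X=X^{t,\xi+z},\qquad D=X-Y,\qquad
q=\frac{\sigma(X)-\sigma(Y)}{D}\ \text{ on }\{D\ne0\},\\
M(s)=z^{-1}e^{-\int_t^s\beta}D(s),\qquad d\Q=M(T)\,d\Pp .
\end{gathered}
\end{equation}
The process $M$ is a nonnegative martingale starting from one. So $\Q$ is a
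probability that agrees with $\Pp$ on $\F_t$, and $D$ never vanishes under $\Q$.
For $\F_s$-measurable $\phi\ge0$,
\begin{equation}\label{tilt}
\E_t[|D(s)|\phi]=|z|\,\E^\Q_t\big[e^{\int_t^s\beta}\phi\big].
\end{equation}
By Girsanov's theorem, $\tilde W=W-\int_t^\cdot q\,ds$ is a $\Q$-Brownian motion,
and
\begin{equation}\label{log}
d\log|D|=(\beta-\tfrac12q^2)\,ds+q\,dW=(\beta+\tfrac12q^2)\,ds+q\,d\tilde W .
\end{equation}
Under $\Q$ the drifts of $X$ and $Y$ contain $q$, which need not be bounded.
However, a suitable point between them is well behaved.

\begin{lemma}\label{mid}
Let $Z=\int_0^1F(Y+aD)\,da$ and $\zeta=F^{-1}(Z)$. Under $\Q$ the process $Z$ is
regular with constant $K^3$, and it is a martingale if the drifts of $X$ and $Y$
under $\Pp$ vanish. The point $\zeta$ lies between $X$ and $Y$, at distance at
least $|D|/(2K^4)$ from each.
\end{lemma}

\begin{proof}
Let $\hat F'=F$. Then $ZD=\hat F(X)-\hat F(Y)$. Since $\sigma^2\hat F''=1$, the
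two It\^o corrections cancel, and $d(ZD)=F(X)\,dX-F(Y)\,dY$. Set
\[
\pi_1=\frac{F(X)-Z}{D}=\int_0^1aF'(Y+aD)\,da,\qquad
\pi_2=\frac{Z-F(Y)}{D}=\int_0^1(1-a)F'(Y+aD)\,da.
\]
Both lie in $[K^{-2}/2,K^2/2]$, which gives the claim about $\zeta$. While
$D\neq0$, the product rule gives
$dZ=\pi_1dX+\pi_2dY-D^{-1}d\langle Z,D\rangle$. With
$\nu=\pi_1\sigma(X)+\pi_2\sigma(Y)$ we have
$D^{-1}d\langle Z,D\rangle=\nu q\,ds$. Therefore
\[
dZ=\{\pi_1b(s,X,u)+\pi_2b(s,Y,u)\}\,ds+\nu\,d\tilde W .\qedhere
\]
\end{proof}

\begin{lemma}\label{noescape}
Assume \textbf{(I)}. For each $\eta>0$, the probability
$\Q_t(\sup_{[t,T]}|D|\ge\eta)$ is bounded by a deterministic quantity that tends
to zero with $z$ and does not depend on $t$, $\xi$ or the control.
\end{lemma}

\begin{proof}
Let $\Lambda(r)=1+\omega(r)^2/r^2$ and $r_i=\exp(-2^i)$. Subadditivity gives
$\omega(r)/r\le2\omega(r')/r'$ for $r'\le r$. So either $\omega=0$ or
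$\omega(r)\ge cr$ on $(0,1]$, and \textbf{(I)} implies
$\int_0^1dr/(r\Lambda(r))=\infty$. Since $\Lambda\ge\Lambda(r_i)/4$ on
$[r_{i+1},r_i]$, it follows that
\begin{equation}\label{div}
\sum_i2^i/\Lambda(r_{i+3})=\infty .
\end{equation}

Let $\sigma_i(x)$ be the average of $\sigma$ over $[x,x+r_{i+3}]$. Then
$|\sigma-\sigma_i|\le Kr_{i+3}^{1/2}=Kr_{i+2}$ and
$\|(\sigma_i')^2\|_*\le\Lambda(r_{i+3})$. For any $y$ in the closed interval with
ends $X$ and $Y$,
\begin{equation}\label{qbound}
|q|\le2K+\mathcal M\sigma_i'(y)\qquad\text{if }r_{i+2}\le|D|\le1.
\end{equation}
Taking $y=\zeta$, we get $q^2\le\phi_i(Z)$ in this range, where
$\phi_i=(2K+\mathcal M\sigma_i')^2\circ F^{-1}$ is bounded and
$\|\phi_i\|_*\le C\Lambda(r_{i+3})$.

Take $m\le n$ with $r_m\le\eta$ and $2^{m-2}\ge KT$, and let $|z|\le r_{n+1}$. Let
$\tau_i$ be the first time that $|D|\ge r_i$. For $m\le i\le n$ and
$s\ge\tau_{i+1}$, write $A_i(s)=\int_{\tau_{i+1}}^sq^2\,dr$. By the exponential
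supermartingale inequality, outside an event of $\Q_t$-probability at most
$2\exp(-2^{i-2})$ we have
\[
\Big|\int_{\tau_{i+1}}^sq\,d\tilde W\Big|\le\tfrac12A_i(s)+2^{i-2}
\qquad(\tau_{i+1}\le s\le T).
\]
By \eqref{log}, this implies
\[
-2^{i-1}\le\log|D(s)|-\log r_{i+1}\le A_i(s)+2^{i-1}.
\]
Suppose also that $\tau_i\le T$. The left inequality gives
$r_{i+2}\le|D|\le1$ on $[\tau_{i+1},\tau_i]$. The right one gives
$A_i(\tau_i)\ge2^{i-1}$, because $\log r_i-\log r_{i+1}=2^i$. Hence
$\int_{\tau_{i+1}}^{\tau_i}\phi_i(Z)\,ds\ge2^{i-1}$. Lemmas \ref{occ} and
\ref{mid} now yield
\[
\Q_t\Big(\sup_{[t,T]}|D|\ge\eta\Big)\le\sum_{i\ge m}2\exp(-2^{i-2})
+\Pi\Big(c\sum_{i=m}^n\frac{2^i}{\Lambda(r_{i+3})}\Big).
\]
Choose $m$ large, and then $n$ large using \eqref{div}.
\end{proof}

Now assume \textbf{(H2)}, let $(\bar u,\bar X)$ be optimal, and put
$\lambda=G'(\E[\bar X(T)])$. The Bellman equation
\begin{equation}\label{hjb}
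V_t+\tfrac12\sigma^2V_{xx}+\inf_{v\in U}\{b(t,x,v)V_x+f(t,x,v)\}=0,\qquad
V(T,x)=h(x)+\lambda x,
\end{equation}
has a classical solution with $V_x,V_{xx}$ bounded and uniformly continuous, and
$V_{xx}$ uniformly $\frac12$-H\"older in $x$. This is standard. After subtracting
the terminal function, the nonlinearity is globally Lipschitz in the gradient, so
a contraction argument gives a mild solution with bounded H\"older gradient. The
Schauder estimates \cite[Chapter IV]{LSU} then apply. Define
\[
\Phi_v=b(\cdot,\cdot,v)V_x+f(\cdot,\cdot,v),\qquad\Phi=\inf_{v\in U}\Phi_v,\qquad
R(t,x,v)=\Phi_v(t,x)-\Phi(t,x)\ge0.
\]
Uniformly in $v$, the function $R$ is bounded, Lipschitz in $x$ and uniformly
continuous in $(t,x)$.

\begin{lemma}\label{regret}
Under \textbf{(H2)}, $R(s,\bar X(s),\bar u(s))=0$ holds $ds\otimes d\Pp$-a.e.
Moreover, for every $t$ and $z$, with $X=X^{t,\bar X(t)+z}$ driven by $\bar u$,
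\begin{equation}\label{gap}
(\bar\Theta-V)(t,\bar X(t)+z)=\E_t\int_t^TR(s,X(s),\bar u(s))\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{gap} is It\^o's formula for $V$. For the first claim we linearize
$G$ by changing the control on a small event, as in \cite{Pf}. Fix $t>0$ and
$\varepsilon>0$. There is a control $v$ on $[t,T]$ whose state $X^v$, started at
$\bar X(t)$, satisfies $\E_t\int_t^TR(s,X^v,v)\,ds\le\varepsilon$. Indeed, at each
point of a fine time grid, choose the first element of a dense sequence in $U$
that makes $R\le\varepsilon/(2T)$ at the current state, and hold it until the
next grid point.

Suppose that $\{\E_t\int_t^TR(s,\bar X,\bar u)\,ds\ge2\varepsilon\}$ has positive
probability. Since $\F_t$ has no atoms, it contains sets $A\in\F_t$ of arbitrarily
small positive probability. Replace $\bar u$ by $v$ on $[t,T]\times A$. By
\eqref{L1} the terminal mean changes by $O(\Pp(A))$. By It\^o's formula for $V$
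and the choice of $\lambda$, the cost changes by at most
$-\varepsilon\Pp(A)+o(\Pp(A))$. This contradicts optimality. As $t>0$ and
$\varepsilon>0$ are arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{regret}, $\bar\Theta=V$ at $(t,\bar X(t))$, and \eqref{smp} holds
with $V_x$ in place of $\bar\Theta_x$. It therefore suffices to show that
\eqref{gap} is almost surely $o(|z|)$.

The derivatives $\partial_x\Phi_v$ are uniformly $\frac12$-H\"older in $x$. Hence
\[
\Phi_v(s,y+r)+\Phi_v(s,y-r)-2\Phi_v(s,y)\le C|r|^{3/2}.
\]
If $R(s,y,v)=0$, then $\Phi_v(s,y)=\Phi(s,y)$, while
$\Phi_v(s,y-r)\ge\Phi(s,y-r)$. So in that case
\begin{equation}\label{second}
R(s,y+r,v)\le C|r|^{3/2}+|\Phi(s,y+r)+\Phi(s,y-r)-2\Phi(s,y)| .
\end{equation}
For $\eta>0$ set
\[
e_\eta(s,x)=\sup\Big\{\frac{|\Phi(s,y+r)+\Phi(s,y-r)-2\Phi(s,y)|}{r}:
0<r\le\eta,\ |y-x|<2r\Big\}.
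\]
These functions are Borel and uniformly bounded. As $\eta\to0$ they tend to zero
wherever the Lipschitz function $\Phi(s,\cdot)$ is differentiable, hence almost
everywhere.

Use \eqref{setup} with the control $\bar u$ and $Y=\bar X$. By Lemma \ref{regret},
$R(s,X,\bar u)\le C|D|$ almost everywhere. By \eqref{second},
$R(s,X,\bar u)\le|D|\{C\eta^{1/2}+e_\eta(s,\zeta)\}$ when $|D|\le\eta$. Apply
\eqref{tilt}, and then \eqref{krylov} to the $\Q$-regular process $Z$. Since
$\Q_t(\sup|\zeta|>n)\le C(1+|\bar X(t)|)/n$, we obtain
\begin{multline*}
0\le\frac{(\bar\Theta-V)(t,\bar X(t)+z)}{|z|}\\
\le C\Big\{\Q_t\big(\sup|D|\ge\eta\big)+\eta^{1/2}
+\|e_\eta\|_{L^2([0,T]\times[-n,n])}+\frac{1+|\bar X(t)|}{n}\Big\}.
\end{multline*}
Almost surely this holds for all rational $z,\eta$ and integers $n$, and the
quotient is continuous in $z\ne0$. Let $z\to0$ using Lemma \ref{noescape}, then
$\eta\to0$, and then $n\to\infty$.
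\end{proof}

\begin{proof}[Proof of Theorem \ref{random}, (b)$\Rightarrow$(a)]
Write $Y=\bar X$. By \eqref{krylov} and localization, $Y$ spends no time in
Lebesgue null sets, and $\int_0^T(\mathcal M\sigma')^2(Y)\,ds<\infty$ almost
surely. Put
\[
\mathcal E_{t,s}=\exp\Big(\int_t^s\sigma'(Y)\,dW-\frac12\int_t^s\sigma'(Y)^2dr\Big),
\qquad I_{t,s}=\mathcal E_{t,s}\exp\int_t^sb_x(r,Y,\bar u)\,dr.
\]

\emph{Step 1: $\mathcal E_{0,\cdot}$ is a martingale.} We use the usual
non-explosion argument; compare \cite{MU}. Let $\rho_k$ be the time at which
$\int_0^\cdot\sigma'(Y)^2ds$ reaches $k$, and let $\Q_k$ have density
$\mathcal E_{0,\rho_k\wedge T}$. Since $F''=-2\sigma'\sigma^{-3}$, up to time
$\rho_k$ we have $dF(Y)=\sigma^{-2}b\,ds+\sigma^{-1}d\tilde W$, with $\tilde W$ a
$\Q_k$-Brownian motion. So \eqref{krylov} gives, for every $n$,
\[
\Q_k(\rho_k\le T)\le C(1+|x_0|)/n+Ck^{-1}\|\sigma'\|^2_{L^2(-n,n)}.
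\]
Hence $\E[\mathcal E_{0,T}]\ge1-\Q_k(\rho_k\le T)\to1$.

\emph{Step 2: differentiability.} Take any sequence of solutions $X^k$ on $[t,T]$
such that $D^k=X^k-Y$ tends to zero uniformly in probability. Let $q^k$ be the
difference quotient of $\sigma$, with the value $\sigma'(Y)$ where $D^k=0$. Then
$|q^k|\le2K+\mathcal M\sigma'(Y)$. Dominated convergence along subsequences gives
\begin{equation}\label{qconv}
\int_t^T|q^k-\sigma'(Y)|^2ds\to0\quad\text{in probability}.
\end{equation}
Let $z_k$ be $\F_t$-measurable with $0<|z_k|\le1/k$, and take
$X^k=X^{t,Y(t)+z_k}$. By \eqref{mom} and \eqref{qconv}, the nonnegative variables
$z_k^{-1}e^{-\int_t^s\beta^k}D^k(s)$ tend to $\mathcal E_{t,s}$ in probability.
They and their limit have mean one, so by Scheff\'e's lemma they converge in
$L^1$. Thus $D^k(s)/z_k\to I_{t,s}$ in $L^1$. The difference quotients of
$\bar\Theta(t,\cdot)$ at $Y(t)$ with increments $z_k$ therefore converge in $L^1$
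to
\[
p(t)=\E_t\Big[\int_t^Tf_x(s,Y,\bar u)I_{t,s}\,ds+(h_x(Y(T))+\lambda)I_{t,T}\Big].
\]
Choose $z_k$ rational so that the error of the quotient is at least half its
supremum over $0<|z|\le1/k$. These suprema decrease in $k$, so they tend to zero
almost surely. Hence $\bar\Theta_x(t,Y(t))=p(t)$.

\emph{Step 3: the minimum condition.} Fix $v\in U$. Let
$\delta b(s)=b(s,Y,v)-b(s,Y,\bar u)$, and define $\delta f$ likewise. Let $\tau<T$
be a Lebesgue point of both, as maps into $L^1(\Omega)$. For $A\in\F_\tau$, let
$u^\varepsilon$ equal $v$ on $[\tau,\tau+\varepsilon)\times A$ and $\bar u$
elsewhere. Let $D^\varepsilon$ be the resulting difference of states. For
$s>\tau$, variation of constants in \eqref{diff}, with \eqref{mom} and
\eqref{qconv}, gives
\[
\varepsilon^{-1}e^{-\int_\tau^s\beta^\varepsilon}D^\varepsilon(s)\to
\one_A\,\delta b(\tau)\,\mathcal E_{\tau,s}\quad\text{in probability}.
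\]
By \eqref{L1}, the upper limit of the $L^1$ norms on the left is at most
$\E[\one_A|\delta b(\tau)|]$. By Step 1 this is the norm of the limit, so the
convergence holds in $L^1$. Consequently
\[
0\le\lim_{\varepsilon\downarrow0}\frac{\J(u^\varepsilon)-\J(\bar u)}{\varepsilon}
=\E\big[\one_A\{\delta f(\tau)+p(\tau)\,\delta b(\tau)\}\big].
\]
Varying $A$, and $v$ in a countable dense set, gives \eqref{smp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}, (a)$\Rightarrow$(b)]
Take $U=\{0,1\}$, $b=u$, $f=2u$ and $G=0$. By \eqref{L1}, $\bar u=0$ is optimal
whenever $|h_x|\le1$. Its state solves $dY=\sigma(Y)\,dW$. Let $\Q^{t,k}$ be the
measure in \eqref{setup} for $\xi=Y(t)$ and $z=1/k$. By \eqref{L1} its density is
continuous in $t$, with values in $L^1$. We test (a) with two kinds of terminal
cost.

\emph{Step 1.} Let $h(x)=\psi(x-Y(T))$, where $\psi(r)=\sqrt{1+r^2}-1$. Then
$\bar\Theta(t,Y(t)+z)=\E_t\psi(D(T))\in[0,|z|]$, so the derivative at $z=0$ must
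vanish. Thus $k\,\E\psi(D(T))\to0$ for almost every $t$. By Jensen's inequality
the same holds at each time $s\in[t,T]$. By \eqref{tilt},
$\Q^{t,k}(|D(s)|\ge\eta)\to0$ for all $\eta>0$. Also
$\E^{\Q^{t,k}}D(s)^2\le C$ by \eqref{mom}. Since $|Z-F(Y)|\le K^2|D|$, we conclude
that for almost every $t$,
\begin{equation}\label{close}
\E^{\Q^{t,k}}|Z(s)-F(Y(s))|\to0 .
\end{equation}
By Lemma \ref{mid}, $Z$ is a $\Q^{t,k}$-martingale, and the second moments of
$Z(s)$ and $F(Y(s))$ under $\Q^{t,k}$ are bounded uniformly in $t$ and $k$.

\emph{Step 2.} Let $h(x)=x\one_A$ with $A\in\F_T$. The difference quotient of
$\bar\Theta$ with increment $1/k$ is $\Q^{t,k}_t(A)$. By (a) and bounded
convergence, $\frac2T\int_0^{T/2}\Q^{t,k}(A)\,dt$ converges for every $A$. By the
Vitali--Hahn--Saks theorem, the limit is a probability $\Q^*\ll\Pp$. By
\eqref{close} and the moment bounds, $F(Y)$ is a $\Q^*$-martingale on $[T/2,T]$.
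Since $F$ is $C^1$, its quadratic variation is $\int\sigma(Y)^{-2}ds$.

\emph{Step 3.} By Girsanov's theorem, under $\Q^*$ we have
$dY=\sigma(Y)(\varphi\,ds+dW^*)$, where $W^*$ is a Brownian motion and
$\int_0^T\varphi^2ds<\infty$ almost surely. Let $\rho_n$ be the time at which
$\int_{T/2}^\cdot\varphi^2ds$ reaches $n$, truncated at $T$. Apply the occupation
and Tanaka formulas to the martingale $F(Y)$. They show that the measure
$\E^{\Q^*}\int_{T/2}^{\rho_n}\one_{\{Y\in dy\}}ds$ has the bounded Lipschitz
density
\[
m_n(y)=\E^{\Q^*}\big[|F(Y(\rho_n))-F(y)|-|F(Y(T/2))-F(y)|\big].
\]
The same formulas for $Y$ give, for almost every $y$,
\[
\sigma(y)^2m_n(y)=\E^{\Q^*}\big[|Y(\rho_n)-y|-|Y(T/2)-y|\big]
-\int\operatorname{sgn}(x-y)\,\mu_n(dx).
\]
Here $\mu_n$ is the finite signed measure defined by
$\int\phi\,d\mu_n=\E^{\Q^*}\int_{T/2}^{\rho_n}\phi(Y)\sigma(Y)\varphi\,ds$. Since
$|\int\phi\,d\mu_n|\le K(n\int\phi^2m_n)^{1/2}$, it has a density in $L^2$.
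Therefore $\sigma^2m_n\in W^{1,2}_{\rm loc}$.

Finally, $m_n(y)$ increases to the expected local time of $F(Y)$ at $F(y)$ during
$[T/2,T]$. This is positive for every $y$, because $F(Y)$ is a Brownian motion run
for a time at least $T/(2K^2)$. So every point has a neighborhood on which some
$m_n$ is bounded below. Dividing by $m_n$ gives $\sigma^2\in W^{1,2}_{\rm loc}$,
and (b) follows.
\end{proof}

\section{Sharpness of the Integral Test}\label{s6}

The next condition is a counterpart of \textbf{(I)}. It asks that $\sigma$ be
rough everywhere, in an averaged sense.

\begin{enumerate}
\item[\textbf{(L)}] There are $\epsilon_0,r_*,c_*>0$ and a nonincreasing function
$\Gamma:(0,r_*]\to[1,\infty)$ with $\int_0^{r_*}dr/(r\Gamma(r))<\infty$ such that,
for each $r\le r_*$, the function
\[
\gamma_r(y)=\min\big\{\rho^{-2}|\sigma(y+\rho)-\sigma(y)|^2:
e^{-\epsilon_0}r\le\rho\le e^{\epsilon_0}r\big\}
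\]
has average at least $c_*\Gamma(r)$ on every interval of length $\Gamma(r)^{-1/2}$.
\end{enumerate}

\begin{lemma}\label{escape}
Assume \textbf{(L)}. There is a deterministic function $\vartheta$ with
$\vartheta(0+)=0$, independent of $t,\xi,z$ and the control, such that in the
setting \eqref{setup}
\[
\E^\Q_t\int_t^T\one_{\{|D(s)|\le\eta\}}\,ds\le\vartheta(\eta).
\]
\end{lemma}

\begin{proof}
We work under $\Pp$. Exchanging $X$ and $Y$ if necessary, assume $z>0$. Put
$\rho_k=ze^{k\epsilon_0}$ for $k\in\mathbb Z$. Let $\tau_0=t$, and let $\tau_{n+1}$
be the first time after $\tau_n$ at which $D$ reaches a neighboring point of this
grid, truncated at $T$. If $\tau_n<T$, call $[\tau_n,\tau_{n+1}]$ a step from
$D(\tau_n)$. The steps cover the times at which $D>0$.

\emph{Duration of a step.} Consider a step from $r=\rho_k\le r_*$. Write
$\Gamma=\Gamma(r)$, let $\E'$ denote conditioning on $\F_{\tau_n}$, and put
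$m=\E'[\tau_{n+1}-\tau_n]$. By \eqref{log},
$\E'\int_{\tau_n}^{\tau_{n+1}}q^2ds\le2\epsilon_0+2KT$. Also $q^2\ge\gamma_r(Y)$
during the step. Choose $0\le\tilde\gamma\le\gamma_r$ with average exactly
$c_*\Gamma$ on each interval $[j\Gamma^{-1/2},(j+1)\Gamma^{-1/2}]$. Let
$\psi'(y)=\int_0^y(c_*\Gamma-\tilde\gamma)$, so that $|\psi'|\le c_*\Gamma^{1/2}$.
It\^o's formula for $\psi(Y)$ gives
\[
\frac12\E'\int_{\tau_n}^{\tau_{n+1}}\sigma(Y)^2\{c_*\Gamma-\tilde\gamma(Y)\}\,ds
\le c_*\Gamma^{1/2}\big(\E'|Y(\tau_{n+1})-Y(\tau_n)|+Km\big)\le C\sqrt{\Gamma m}.
\]
Hence $\Gamma m\le C+C\sqrt{\Gamma m}$, that is,
\begin{equation}\label{dur}
\E'[\tau_{n+1}-\tau_n]\le C/\Gamma(\rho_k).
\end{equation}

\emph{Number of steps.} Let $N_k$ be the number of steps from $\rho_k$. Put
$D_n=D(\tau_n)$ and $\phi(x)=x\wedge\rho_k$, with the convention
$\phi'(\rho_k)=\frac12$. By concavity,
\[
\phi(D_{n+1})-\phi(D_n)\le\phi'(D_n)(D_{n+1}-D_n)
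-\tfrac12|D_{n+1}-D_n|\one_{\{D_n=\rho_k\}}.
\]
Sum over $n$ and take expectations. The drift of $D$ is at most $KD$ in size, so
\[
\frac12\E_t\sum_n|D_{n+1}-D_n|\one_{\{D_n=\rho_k\}}
\le\phi(z)+K\E_t\int_t^TD\one_{\{D\le\rho_{k+1}\}}ds\le C(z\wedge\rho_k).
\]
A completed step from $\rho_k$ moves $D$ by at least $(1-e^{-\epsilon_0})\rho_k$.
At most one step is cut short by $T$. It starts from $\rho_k$ with probability at
most $\Pp_t(\sup D\ge\rho_k)\le Cz/\rho_k$. Therefore
\begin{equation}\label{num}
\E_tN_k\le C\min(1,z/\rho_k).
\end{equation}

For $e^{2\epsilon_0}\eta\le r_*$, estimates \eqref{dur} and \eqref{num} give
\[
\E_t\int_t^TD\one_{\{D\le\eta\}}ds
\le Cz\sum_{\rho_k\le e^{\epsilon_0}\eta}\frac1{\Gamma(\rho_k)}
\le Cz\int_0^{e^{2\epsilon_0}\eta}\frac{dr}{r\Gamma(r)}.
\]
The lemma follows from \eqref{tilt}.
\end{proof}

For the separation of paths to cost something, the optimal action must depend on
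the state. With $R$ as in Section \ref{s5}, we express this as follows.

\begin{enumerate}
\item[\textbf{(N)}] There are $0\le s_1<s_2\le T$ and a continuous curve $\chi$ on
$[s_1,s_2]$ such that $\inf_{v\in U}\{R(s,x,v)+R(s,y,v)\}>0$ whenever
$y<\chi(s)<x$.
\end{enumerate}
For compact $U$ this says that no control value is optimal on both sides of the
curve.

\begin{theorem}[Corner on the optimal trajectory]\label{corner}
Assume \textbf{(A)}, \textbf{(H1)}, \textbf{(H2)} and \textbf{(L)}. Let
$(\bar u,\bar X)$ be an optimal pair for which \textbf{(N)} holds. Then for every
$t<s_2$, almost surely,
\[
\liminf_{z\to0}\frac{\bar\Theta(t,\bar X(t)+z)-\bar\Theta(t,\bar X(t))
-zV_x(t,\bar X(t))}{|z|}>0 .
\]
In particular, the pair does not satisfy the BSPDE principle.
\end{theorem}

\begin{proof}
Increasing $s_1$, we may assume $t<s_1$. Put $s'=(s_1+s_2)/2$. Use \eqref{setup}
with $Y=\bar X$, and work on $\{|\bar X(t)|\le n_0\}$. The constants below may
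depend on $n_0$ and $t$, but not on $z$. We make four observations.

(1) With $\Q_t$-probability at least some $c_0>0$, we have $\zeta(s_1)<\min\chi$
and $\zeta(s')>\max\chi$. To see this, use Girsanov's theorem to add to the regular
process $Z$ a large negative drift on $[t,s_1]$ and a sufficiently large positive
drift on $[s_1,s']$. The event then has probability at least $\frac12$, and the
density has a bounded second moment. On this event $\zeta$ meets $\chi$ at some
time in $[s_1,s']$.

(2) By Lemma \ref{escape}, the $\Q_t$-probability that $|D|$ stays below $\eta$
until $s_1$ is at most $\vartheta(\eta)/(s_1-t)$. Since $1/M$ is a
$\Q$-supermartingale, the probability that $|D|$ falls to $\eta^2$ after reaching
$\eta$ is at most $e^{KT}\eta$. So for small $\eta$, we have $|D|\ge\eta^2$ on
$[s_1,T]$ outside an event of probability $c_0/4$.

(3) By \eqref{mom}, $\Q_t(\sup|D|\ge n)\le C\,\E_t[\sup D^2]/(n|z|)\le C/n$. This
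is at most $c_0/4$ for large $n$.

(4) Since $Z$ is regular, there is $0<\ell<s_2-s'$ such that, outside an event of
probability $c_0/4$, the oscillation of $\zeta-\chi$ on each subinterval of
$[s_1,s_2]$ of length $\ell$ is at most $\eta^2/(4K^4)$.

Combine these with Lemma \ref{mid}. With $\Q_t$-probability at least $c_0/4$,
there is a time interval of length $\ell$ on which $|D|\le n$ and $\chi$ lies
between $X$ and $Y$, at distance at least $\eta^2/(4K^4)$ from each. The infimum
in \textbf{(N)} is continuous in $(s,x,y)$, so it is at least some $c_1>0$ on this
compact set of configurations. As $R(s,Y,\bar u)=0$, we have
$R(s,X,\bar u)\ge c_1$ there. By \eqref{gap} and \eqref{tilt},
\[
(\bar\Theta-V)(t,\bar X(t)+z)\ge e^{-KT}|z|\,\E_t^\Q\int_t^T
\frac{R(s,X,\bar u)}{|D|}\,ds\ge e^{-KT}\frac{c_0c_1\ell}{4n}\,|z|.
\]
By continuity this holds almost surely for all small $z$ at once. The left side
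vanishes at $z=0$ and $V$ is differentiable, so the theorem follows.
\end{proof}

We now turn to the Weierstrass-type coefficients
\begin{equation}\label{weier}
\sigma(x)=a_0+\sum_{j\ge1}a_j\cos(2^jx),\qquad\Gamma_k=\sum_{j=1}^k4^ja_j^2,
\end{equation}
where $(2^{j/2}a_j)_{j\ge1}$ is nonnegative and nonincreasing, $a_1>0$, and
$a_0>\sum_{j\ge1}a_j$. They satisfy \textbf{(A)}, and they belong to
$W^{1,2}_{\rm loc}$ exactly when $\Gamma_k$ is bounded.

\begin{theorem}\label{lac}
\begin{enumerate}
\item[(i)] Let $\sigma$ be as in \eqref{weier}. If $\sum_k1/\Gamma_k=\infty$ then
\textbf{(I)} holds, and otherwise \textbf{(L)} holds. The BSPDE principle holds
for all optimal pairs of all problems satisfying \textbf{(H1)} and \textbf{(H2)}
if and only if $\sum_k1/\Gamma_k=\infty$.
\item[(ii)] Let $\varpi>0$ be nondecreasing on $(0,1]$, with $\varpi(r)/r$
nonincreasing and $\int_0^1r\,\varpi(r)^{-2}dr<\infty$. Then some coefficient
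\eqref{weier} has $\omega\le C\varpi$ on $(0,1]$ and $\sum_k1/\Gamma_k<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $d_j=2^ja_j$. Then $d_{j+1}^2\le2d_j^2$, so $d_j\le C2^{j/2}$ and
$\Gamma_{k+1}\le3\Gamma_k$. By Parseval's identity and
$\sum_{j>k}a_j^2\le a_k^2$,
\begin{equation}\label{pars}
\omega(2^{-k})^2\le C\sum_{j\ge1}a_j^2\min(1,4^{j-k})\le C4^{-k}\Gamma_k .
\end{equation}
Thus divergence implies \textbf{(I)}, and Theorem \ref{main} applies.

Suppose that the series converges, so that $\Gamma_k\to\infty$. For large $k$ and
$2^{-k-1}<r\le2^{-k}$, set $\Gamma(r)=\Gamma_k$. Let $m$ be the least integer with
$2\pi2^{-m}\le\Gamma_k^{-1/2}$. An interval of length $\Gamma_k^{-1/2}$ contains an
interval $I$ of length $2\pi2^{-m}$, which covers at least half of it. Let
$\|\cdot\|_I$ be the root mean square on $I$. Sinusoids with distinct frequencies
$2^j$, $j\ge m$, are orthogonal on $I$. The lower frequencies are small, since
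$\sum_{j<m}d_j\le C2^{m/2}\le C\Gamma_k^{1/4}$. From
\[
\sigma(y+r)-\sigma(y)=-2\sum_{j\ge1}a_j\sin(2^{j-1}r)\sin(2^jy+2^{j-1}r)
\]
we obtain, for large $k$,
\begin{equation}\label{low}
\|\sigma(\cdot+r)-\sigma\|_I\ge cr(\Gamma_k-\Gamma_{m-1})^{1/2}-Cr\Gamma_k^{1/4}
\ge c_2r\Gamma_k^{1/2}.
\end{equation}
Let $S$ be the partial sum of \eqref{weier} up to $j=k+p$. Every translate of $S'$
has norm at most $\Gamma_{k+p}^{1/2}+C\Gamma_k^{1/4}\le C3^{p/2}\Gamma_k^{1/2}$.
Also $|\sigma-S|\le C2^{-p/2}a_k\le C2^{-p/2}r\Gamma_k^{1/2}$. For
$\epsilon_0\le1$, Minkowski's inequality gives
\[
\Big\|\sup_{|\rho-r|\le2\epsilon_0r}|\sigma(\cdot+\rho)-\sigma(\cdot+r)|\Big\|_I
\le C(\epsilon_03^{p/2}+2^{-p/2})\,r\Gamma_k^{1/2}.
\]
Choose $p$, and then $\epsilon_0$, so that this is at most half the right side of
\eqref{low}. Then $\|\gamma_r^{1/2}\|_I\ge c\Gamma_k^{1/2}$, which proves
\textbf{(L)}.

To see that the principle fails, take $U=[-1,1]$, $b=u$,
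$f=\frac12(u+\tanh x)^2$ and $h=G=0$. The feedback $\bar u=-\tanh\bar X$ is
optimal, $V=0$ and $R=f$. So \textbf{(N)} holds with $\chi=0$ on $[0,T]$, and
Theorem \ref{corner} applies.

(ii) The sequence $w_k=4^k\varpi(2^{-k})^2$ is nondecreasing, and
$\sum1/w_k<\infty$. Put $l_0=0$ and $l_k=\min_{1\le j\le k}(3/2)^{k-j}w_j$. For
$k\ge1$ we have $l_k\le l_{k+1}\le\frac32l_k$ and $l_k\le w_k$. Moreover
$\sum1/l_k\le3\sum1/w_k$. Define $a_j=2^{-j}d_j$ by
\[
d_j^2=\sum_{i\ge0}2^{-i}(l_{j+i}-l_{j+i-1}).
\]
Then $d_{j+1}^2\le2d_j^2$, so $2^{j/2}a_j$ is nonincreasing. Also
$\Gamma_k=\sum_{i\ge0}2^{-i}(l_{k+i}-l_i)\in[l_k,4l_k]$. Hence
$\sum1/\Gamma_k<\infty$, and \eqref{pars} with subadditivity gives
$\omega\le C\varpi$.
\end{proof}

\begin{remark}
We do not claim that \textbf{(I)} is necessary for every $\sigma$ satisfying
\textbf{(A)}. Coefficients that satisfy neither \textbf{(I)} nor \textbf{(L)}, and
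lie outside $W^{1,2}_{\rm loc}$, are not decided here for deterministic data.
\end{remark}

\begin{remark}
In \cite[Section 7]{AA} the field is sought as a function of $(t,x,y)$ evaluated
at $y=\bar X(t)$, and this function solves a parabolic equation in $(x,y)$. The
diffusion matrix of that equation has two equal rows when $x=y$, so the
invertibility assumed there cannot hold on the diagonal. Theorem \ref{corner}
shows that the field can be singular precisely there.
\end{remark}

\subsection{Example}

One might hope that spike variations still detect non-optimality beyond the
threshold, through some other adjoint variable. The following example shows that
they need not. Let $\sigma$ be as in \eqref{weier}, let $U$ be the closed disc of
radius two in $\R^2$, and put $\mathbf e(x)=(\cos x,\sin x)$.

\subparagraph{Problem (E).} \textit{Minimize
$\J(u)=\frac12\E\int_0^T|u(t)-\mathbf e(X(t))|^2dt$ subject to
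$dX=u_1\,dt+\sigma(X)\,dW$ and $X(0)=x_0$.}

\medskip
The control domain is convex, the drift is linear in $u$, and the running cost is
strongly convex in $u$. For a continuous $\kappa:[0,T]\to[-1,1]$, let
\[
dY=(\cos Y+\kappa)\,dt+\sigma(Y)\,dW,\quad Y(0)=x_0,\qquad
u^\kappa=\mathbf e(Y)+(\kappa,0).
\]
Then $\J(u^\kappa)=\frac12\int_0^T\kappa^2dt$, so $u^\kappa$ is optimal only for
$\kappa=0$. For $\tau<T$ and a $U$-valued $\F_\tau$-measurable $v$, let
$u^\varepsilon$ equal $v$ on $[\tau,\tau+\varepsilon)$ and the process $u^\kappa$
elsewhere.

\begin{theorem}\label{spike}
\begin{enumerate}
\item[(i)] If $\sum1/\Gamma_k=\infty$, then for every $\kappa\ne0$ there are $\tau$
and $v$ with
$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\{\J(u^\varepsilon)-\J(u^\kappa)\}<0$.
\item[(ii)] If $\sum1/\Gamma_k<\infty$, there is $\kappa_0>0$ with the following
property. Whenever $|\kappa|\le\kappa_0$ and $\kappa=0$ on $[T/2,T]$, we have for
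all $\tau$ and $v$
\[
\liminf_{\varepsilon\downarrow0}\frac{\J(u^\varepsilon)-\J(u^\kappa)}{\varepsilon}
\ge\frac12\E|v-u^\kappa(\tau)|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{setup} with the control $u^\kappa$ and $\xi=Y(t)$. Here $\beta=0$. Since
$\sigma$ has period $\pi$, the processes $Y\pm\pi$ are also solutions, so
$|D|\le\pi$ when $|z|\le1$. The running costs of $X$ and $Y$ differ by
$1-\cos D+\kappa(\cos Y-\cos X)$. So the field $\theta$ of $u^\kappa$ satisfies
\begin{equation}\label{ex1}
|\theta(t,Y(t)+z)-\theta(t,Y(t))-\Psi(t,z)|\le|z|\int_t^T|\kappa|,\qquad
\Psi(t,z)=\E_t\int_t^T(1-\cos D)\,ds .
\end{equation}
Let $w=v-u^\kappa(\tau)$, and let $z_\varepsilon$ be the displacement of the state
at time $t_\varepsilon=\tau+\varepsilon$ caused by the spike. Then
\begin{multline}\label{ex2}
\J(u^\varepsilon)-\J(u^\kappa)=\varepsilon\,\E\big[\tfrac12|w|^2+\kappa(\tau)w_1\big]\\
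+\E\big[\theta(t_\varepsilon,Y(t_\varepsilon)+z_\varepsilon)
-\theta(t_\varepsilon,Y(t_\varepsilon))\big]+o(\varepsilon).
\end{multline}
We have $\E|z_\varepsilon|=\varepsilon\,\E|w_1|+o(\varepsilon)$. The upper bound
comes from \eqref{L1}, and the lower bound from
$\E|z_\varepsilon|\ge\E|\E_\tau z_\varepsilon|$. Also, for each $\eta>0$,
$\E[|z_\varepsilon|;|z_\varepsilon|>\eta]\le\eta^{-3}\E z_\varepsilon^4
=O(\varepsilon^2)$. Since $\theta$ is Lipschitz, only small displacements
contribute to \eqref{ex2} at order $\varepsilon$.

(i) We have $1-\cos D\le\min(|D|,D^2)$. So \eqref{tilt} and Lemma \ref{noescape}
give $\Psi(t,z)=o(|z|)$ uniformly. By Gronwall's lemma there is $\tau<T$ with
$|\kappa(\tau)|>2\int_\tau^T|\kappa|$. Take $v=\mathbf e(Y(\tau))$. By \eqref{ex1}
and \eqref{ex2}, the upper limit is at most
$-\frac12\kappa(\tau)^2+|\kappa(\tau)|\int_\tau^T|\kappa|<0$.

(ii) We have $1-\cos D\ge2D^2/\pi^2$. So \eqref{tilt} and Lemma \ref{escape} give
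\[
\Psi(t,z)\ge2\pi^{-2}\eta\,\{T-t-\vartheta(\eta)\}\,|z|.
\]
Fixing a small $\eta$, we get $\Psi(t,z)\ge c_3|z|$ for $t\le3T/4$ and $|z|\le1$,
with $c_3>0$ independent of $\kappa$. Take $\kappa_0=\min\{1,c_3/(1+T)\}$. For
$\tau<T/2$, the lower limit is at least
\[
\E\big[\tfrac12|w|^2+\{c_3-(1+T)\kappa_0\}|w_1|\big]\ge\tfrac12\E|w|^2 .
\]
For $\tau\ge T/2$ the terms containing $\kappa$ vanish and $\Psi\ge0$, which gives
the same bound.
\end{proof}

\begin{remark}
In case (ii), any necessary condition deduced only from the first-order
inequalities for these spike variations holds for an infinite-dimensional family
of non-optimal controls. This applies to every Weierstrass coefficient
$a_j=2^{-\alpha j}$ with $\frac12\le\alpha<1$. The exponent $\alpha=1$ falls under
case (i).
\end{remark}

\section{Strict Comparison for the State Equation}\label{s7}

The estimates behind the second threshold also show whether two solutions can
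meet.

\begin{theorem}
Assume \textbf{(A)} and \textbf{(H1)}, and fix a control and $x\in\R$.
\begin{enumerate}
\item[(i)] Under \textbf{(I)}, for every $z>0$, almost surely
$X^{0,x+z}(s)>X^{0,x}(s)$ for all $s\le T$.
\item[(ii)] Under \textbf{(L)}, $\Pp(X^{0,x+z}(T)=X^{0,x}(T))\to1$ as
$z\downarrow0$.
\end{enumerate}
In particular, for the coefficients \eqref{weier}, strict comparison holds if and
only if $\sum_k1/\Gamma_k=\infty$.
\end{theorem}

\begin{proof}
(i) Since solutions are ordered, we may assume $z\le1$. Keep the notation of the
proof of Lemma \ref{noescape}, but work under $\Pp$. Take $m$ with $r_m<z$ and
$2^{m-2}\ge KT$. For $i\ge m$, let $\tau_i'$ be the first time that $D=r_i$. By
\eqref{log}, outside an event of probability $2\exp(-2^{i-2})$,
\[
-\int_{\tau_i'}^sq^2dr-2^{i-1}\le\log D(s)-\log r_i\le2^{i-1}
\qquad(\tau_i'\le s\le\tau_{i+1}'\wedge T).
\]
If also $\tau'_{i+1}\le T$, then $r_{i+1}\le D\le1$ on $[\tau_i',\tau_{i+1}']$, and
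the integral of $q^2$ over this interval is at least $2^{i-1}$. Use
\eqref{qbound} with $y=Y$, and apply Lemma \ref{occ} to the $\Pp$-regular process
$Y$. For every $n\ge m$,
\[
\Pp(D(T)=0)\le\sum_{i\ge m}2\exp(-2^{i-2})
+\Pi\Big(c\sum_{i=m}^n\frac{2^i}{\Lambda(r_{i+3})}\Big).
\]
Let $n\to\infty$ using \eqref{div}, and then $m\to\infty$.

(ii) Since zero is absorbing for $D$, estimates \eqref{dur} and \eqref{num} give,
for small $z$,
\[
T\,\Pp(D(T)>0)\le\E\int_0^T\one_{\{D>0\}}ds
\le C\sum_{\rho_k\le\sqrt z}\frac1{\Gamma(\rho_k)}+T\,\Pp\big(\sup D>\sqrt z\big).
\]
The sum is at most $C\int_0^{e^{\epsilon_0}\sqrt z}dr/(r\Gamma(r))$, and the last
probability is at most $C\sqrt z$. Both tend to zero. The final statement follows
from Theorem \ref{lac}.
\end{proof}

\end{document}
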